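# Certifying Subspace-preserving Recovery by Basis Pursuit: Optimal Conditions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some atoms of a dictionary in $\mathbb R^D$, possibly linearly dependent, span a subspace $\mathcal S_0$ of dimension $d_0$. Robinson, Vidal and You characterized when Basis Pursuit represents every signal of $\mathcal S_0$ by these atoms alone. Their tight condition involves exponentially many dual points. They also gave a sufficient condition that can be checked efficiently. We determine how far the latter can be improved when the atoms in $\mathcal S_0$ are arbitrary and the others are random.

The answer is given by three criteria $\Phi_1\ge\Phi_2\ge\Phi_\infty$ from optimal experimental design. Up to logarithmic factors, recovery holds once $D\ge\Phi_\infty$, while the known sufficient conditions need $D\ge\Phi_1$, even after preconditioning. We give a quadratic condition that needs only $D\ge\Phi_2$, and we show that it is optimal. Between $\Phi_\infty$ and $\Phi_2$, the least degree of a polynomial that certifies recovery is $(\Phi_2/D)^2$. This result is unconditional. Under the bipartite planted clique conjecture, no polynomial-time test improves the threshold by a power of $D$. For sparse recovery on a given support, the limit of efficient certification is therefore $d_0\approx D^{2/3}$, rather than the familiar $\sqrt D$.

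## 1. Introduction

Methods for classifying and clustering data in a union of subspaces often start by writing a signal $b$ as a combination $b=Ac$ of data points. The representation is *subspace-preserving* if it uses only points from the subspace of $b$. A standard way to look for one is Basis Pursuit (BP), which minimizes $\|c\|_1$ subject to $Ac=b$ [7].

Robinson, Vidal and You [15] studied *universal recovery*, in which all BP solutions must be subspace-preserving for every signal in the subspace. For a classifier, this guarantees correct treatment of every future test point of a class. The property depends only on the training data, so one would like to verify it before any test point arrives.

### 1.1. Motivation

The analysis in [15] gives a chain of conditions

$$\text{G-USC}\ \Rightarrow\ \text{G-UDC}\ \Rightarrow\ \text{UDC}\ \Rightarrow\ \text{T-UDC}\ \Leftrightarrow\ \text{universal recovery by BP}.$$

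The first two are geometric conditions that compare a covering radius with an angular distance. The Universal Dual Condition (UDC) can be checked by linear programming. Its tight version, the T-UDC, asks for a separate dual vector at every vertex of a polytope. We ask how much of the gap between these two conditions an efficient test can close.

### 1.2. Problems studied

Let $\mathcal A_0$ be a set of $N_0$ unit vectors spanning a $d_0$-dimensional subspace $\mathcal S_0\subset\mathbb R^D$. Let $\mathcal A_-$ be a set of $n$ unit vectors outside $\mathcal S_0$. We write $A_0,A_-$ for the corresponding matrices, and $P,Q$ for the orthogonal projections onto $\mathcal S_0,\mathcal S_0^\perp$.

The body $\mathcal K_0=\operatorname{conv}(\pm\mathcal A_0)$ has inradius $r_0$ and polar $\mathcal K_0^o$, both taken within $\mathcal S_0$. The vertices of $\mathcal K_0^o$ are the *dual points*. For $b\in\mathcal S_0$, put

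$$\|b\|_{\mathcal K_0}=\min\{\|c\|_1:A_0c=b\}=\max_{0\ne w\in\mathcal S_0}\frac{\langle w,b\rangle}{\|A_0^\top w\|_\infty}.$$

In this notation, the conditions of [15, Section 4] that we need are:

- **G-USC:** $\|Pa\|_2<r_0$ for all $a\in\mathcal A_-$.
- **UDC:** $\|Pa\|_{\mathcal K_0}<1$ for all $a\in\mathcal A_-$.
- **T-UDC:** $\|A_-c\|_{\mathcal K_0}<\|c\|_1$ for all $c\ne0$ with $A_-c\in\mathcal S_0$.

We allow $\mathcal A_0$ to be arbitrary. The outside atoms are $g_j/\|g_j\|_2$, where $G=[g_1,\dots,g_n]$ has independent standard Gaussian entries. Throughout, $D\ge2d_0$ and $n\ge36D$.

Call a matrix $G\in\mathbb R^{D\times n}$ *bad* if some $x\neq0$ satisfies

$$Gx\in\mathcal S_0\qquad\text{and}\qquad\|Gx\|_{\mathcal K_0}\ge\sum_j|x_j|\,\|g_j\|_2.\tag{1.1}$$

The T-UDC fails exactly when $G$ is bad.

**Definition 1.1 (certifiers and certificates).** A *certifier* is an algorithm that receives $(A_0,A_-)$ and never accepts when the T-UDC fails. A *polynomial certificate* is a polynomial $f$ in the entries of $G$ such that $f\ge1$ on all bad matrices and $\mathbb Ef(G)^2\le1/10$. Its coefficients may depend on $\mathcal A_0$ in any way.

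For a polynomial certificate, "$f(G)<1$" is a sufficient condition for universal recovery, and it holds with probability at least $9/10$. This is a nonasymptotic form of the low-degree refutation model of Kothari, Vempala, Wein and Xu [12].

**Problem 1.2 (efficient certification problem).** For which $\mathcal A_0$ and $D$ does some polynomial-time certifier accept with high probability?

**Problem 1.3 (certificate degree problem).** What is the least degree $T^*$ of a polynomial certificate?

### 1.3. Paper contributions

- **Linear conditions.** We find the threshold of the UDC. Up to logarithms, it cannot be improved by any linear choice of dual vectors.
- **A quadratic condition.** We extend the G-USC to a test on pairs of outside atoms. It can succeed in an ambient dimension that is smaller by a factor of about $\sqrt{d_0}$.
- **Matching lower bounds.** We determine $T^*$ up to logarithmic factors for every $\mathcal A_0$. We also prove a conditional lower bound for all polynomial-time certifiers.

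You and Vidal [19] analyzed the G-UDC for random atoms in the range $d_0\le\sqrt{D/2}$. The other closely related work concerns recovery on *all* supports of a given size. There, the tests of Juditsky and Nemirovski [10] and of d'Aspremont and El Ghaoui [4] stop at sparsity of order $\sqrt D$. Wang, Berthet and Plan [18] explained this barrier for the restricted isometry property under a planted clique assumption. Ding, Kunisky, Wein and Bandeira [5] certified that property at sparsity $s$ in time $n^{\tilde O(s^2/D)}$ and gave a matching low-degree lower bound.

Those lower bounds are free to place the failure on any support, so they do not apply to a given subspace. Our upper bounds show that the answer for a given subspace is different.

### 1.4. Major results

A *design* is a probability vector $\lambda$ on $\mathcal A_0$ for which $\Sigma_\lambda=\sum_a\lambda_a\,aa^\top$ is invertible on $\mathcal S_0$. Let $M_\lambda$ be the inverse, extended by zero on $\mathcal S_0^\perp$. Define

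$$\Phi_1=\min_\lambda\operatorname{tr}M_\lambda,\qquad\Phi_2=\min_\lambda\|M_\lambda\|_F,\qquad\Phi_\infty=\min_\lambda\|M_\lambda\|,$$

where $\|\cdot\|$ is the operator norm. Up to normalization, these are Kiefer's design criteria [11]. Each is the value of a convex program. We write $L=\log(4N_0)$, and $C,c$ denote positive absolute constants.

**Theorem 1.4.** *The following hold for every $\mathcal A_0$.*

1. *(Linear conditions) If $D\ge C\Phi_1\log n$, the UDC holds with probability at least $1-1/n$. The probability that it holds after some preconditioning is at most $16/n+8\sqrt{LD/\Phi_1}$.*
2. *(Quadratic condition) If $D\ge C(\Phi_2\sqrt{\log n}+\Phi_\infty\log n)$, a polynomial-time certifier accepts with probability at least $1-1/n$.*
3. *(Certificate degree) If $D\ge C\Phi_\infty\log n$, the T-UDC holds with probability at least $1-1/n$, and*
$$\Big(\frac{\Phi_2}{84LD}\Big)^2\le T^*\le C\log n+C\Big(\frac{\Phi_2\log n}{D}\Big)^2.$$
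4. *(All efficient certifiers) Assume the bipartite planted clique conjecture and fix $\varepsilon>0$. Along any efficiently constructible sequence with $\Phi_2\ge D^{1+\varepsilon}$ and $D^{2+\varepsilon}\le n\le D^{O(1)}$, no polynomial-time certifier accepts with probability tending to one.*

The table summarizes these results without logarithmic factors.

| Property | Ambient dimension | Orthonormal $\mathcal A_0$ |
|---|---|---|
| The UDC holds | $\Phi_1$ is necessary and sufficient | $d_0^2$ |
| Recovery is efficiently certifiable | $\Phi_2$ is necessary (in the sense of parts 3 and 4) and sufficient | $d_0^{3/2}$ |
| Recovery holds | $\Phi_\infty\approx r_0^{-2}$ is sufficient | $d_0$ |

### 1.5. Paper outline

Section 2 collects geometric and probabilistic tools. Sections 3–6 prove the four parts of Theorem 1.4 in order. Section 7 specializes them to sparse signal recovery, and Section 8 concludes.

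## 2. Background Material

### 2.1. Characterization of the dictionary by designs

The next two lemmas are proved in the appendix. The first relates designs to $\mathcal K_0$. Its part (i) goes back to Elfving [6], part (ii) to Kiefer [11], and part (iv) to Nemirovski, Roos and Terlaky [14].

**Lemma 2.1.**

(i) *For every design and every $b\in\mathcal S_0$, we have $\|b\|_{\mathcal K_0}^2\le b^\top M_\lambda b$.*

(ii) *Let $1\le p<\infty$. If $M=M_\lambda$ minimizes $\operatorname{tr}M_\lambda^p$, then $a^\top M^{p+1}a\le\operatorname{tr}M^p$ for all $a\in\mathcal A_0$.*

(iii) *We have $\Phi_p\ge d_0^{1+1/p}$ for $p=1,2,\infty$, and $\Phi_2\le\sqrt{d_0}\,\Phi_\infty$.*

(iv) *We have $r_0^{-2}\le\Phi_\infty\le2Lr_0^{-2}$.*

The second lemma gives a random signal that is expensive to represent by $\mathcal A_0$ but has a small inner product with an independent copy of itself.

**Lemma 2.2.** *There is a finitely supported random vector $u\in\mathcal S_0$ that always satisfies*

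$$\|u\|_{\mathcal K_0}^2\ge\frac{\Phi_2}{2L},\qquad\|u\|_2^2\le\sqrt{d_0},$$

*and such that $\mathbb E\,e^{\theta\langle u,u'\rangle}\le4e^{\theta^2/2}$ for all $\theta\in\mathbb R$, where $u'$ is an independent copy.*

### 2.2. Gaussian estimates

Let $g$ be a standard Gaussian vector and $B$ a symmetric matrix. The Hanson–Wright inequality [17, Chapter 6] gives, for $p\ge1$,

$$\|g^\top Bg-\operatorname{tr}B\|_{L^p}\le C\big(\sqrt p\,\|B\|_F+p\|B\|\big).\tag{2.1}$$

By Markov's inequality with $p=6\log n$, with probability at least $1-n^{-6}$,

$$|g^\top Bg-\operatorname{tr}B|\le C\big(\|B\|_F\sqrt{\log n}+\|B\|\log n\big).\tag{2.2}$$

We also use the bounds [13]

$$\mathbb P(\chi_m^2>5m)\le e^{-m},\qquad\mathbb P\big(\chi^2_m\notin[m/2,4m]\big)\le2e^{-m/16}.\tag{2.3}$$

Let $h_\gamma$, $\gamma\in\mathbb N^D$, be the orthonormal Hermite polynomials on $\mathbb R^D$. We need three standard facts [9]. First, if $g,g'$ are jointly Gaussian standard vectors with $\mathbb Egg'^\top=\rho I$, then

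$$\mathbb E\,h_\gamma(g)h_{\gamma'}(g')=\rho^{|\gamma|}\,\mathbf 1_{\gamma=\gamma'}.\tag{2.4}$$

Second, Mehler's formula states that for $0<s<1$,

$$\sum_\gamma s^{|\gamma|}h_\gamma(z)h_\gamma(z')=(1-s^2)^{-D/2}\exp\frac{2s\langle z,z'\rangle-s^2(\|z\|_2^2+\|z'\|_2^2)}{2(1-s^2)}.\tag{2.5}$$

Third, a polynomial $f$ of degree at most $T$ in Gaussian variables satisfies

$$(\mathbb Ef^4)^{1/2}\le3^T\,\mathbb Ef^2.\tag{2.6}$$

## 3. Linear Recovery Conditions

In its dual form, the T-UDC asks that each dual point $w$ have a lift $v\in w+\mathcal S_0^\perp$ with $\|A_-^\top v\|_\infty<1$. The UDC takes $v=w$. A natural improvement is to let $v$ be any linear function of $w$. Such lifts have the form $v=\Pi^\top w$, where $\Pi$ is a possibly oblique projection onto $\mathcal S_0$.

**Definition 3.1 (Linear Universal Dual Condition (L-UDC)).** There is a projection $\Pi$ onto $\mathcal S_0$ with $\|\Pi a\|_{\mathcal K_0}<1$ for all $a\in\mathcal A_-$.

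This condition covers *preconditioning*, meaning the replacement of $(A,b)$ by $(FA,Fb)$ for an invertible $F$, which leaves the BP solutions unchanged. Indeed, let $P'$ be the orthogonal projection onto $F\mathcal S_0$. The UDC for $FA$ gives the L-UDC for $A$ with $\Pi=F^{-1}P'F$.

**Theorem 3.2.** *If $D\ge C\Phi_1\log n$, the UDC holds with probability at least $1-1/n$. On the other hand,*

$$\mathbb P(\text{L-UDC})\le16/n+8\sqrt{LD/\Phi_1}.$$

*Proof.* Let $M$ attain $\Phi_1$. By Lemma 2.1(i), (2.2) and (2.3), with probability at least $1-1/n$ every $j$ satisfies

$$\|Pg_j\|_{\mathcal K_0}^2\le g_j^\top Mg_j\le C'\Phi_1\log n<D/2\le\|g_j\|_2^2.$$

This proves the first claim.

For the second, let $R$ be the orthogonal projection onto $\ker(QG)\subset\mathbb R^n$. Its rank $r$ is at least $n/2$, and it is independent of $X=PG$. Let $w_j$ be the $j$th column of $MXR$.

The columns of $GR$ lie in $\mathcal S_0$, so $\Pi GR=XR$ for every projection $\Pi$ onto $\mathcal S_0$. Hence

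$$\sum_j\langle w_j,\Pi g_j\rangle=\operatorname{tr}(X^\top M\,\Pi GR)=\operatorname{tr}(X^\top MXR)=:U,$$

which does not depend on $\Pi$. The L-UDC therefore implies

$$U\le V:=\sum_j\|A_0^\top w_j\|_\infty\|g_j\|_2.$$

Given $R$, the variable $U$ is a sum of $r$ independent copies of $g^\top Mg$. Its mean is $r\Phi_1$ and its variance is at most $2r\Phi_1^2$. Chebyshev's inequality gives $\mathbb P(U<n\Phi_1/4)\le16/n$.

Given $R$, the vector $w_j$ is centered Gaussian with covariance $R_{jj}M^2$. By Lemma 2.1(ii), each $\langle a,w_j\rangle$ with $a\in\mathcal A_0$ has variance at most $\Phi_1$. Thus $\mathbb E\exp(\langle a,w_j\rangle^2/(4\Phi_1))\le\sqrt2$, and Jensen's inequality gives $\mathbb E\|A_0^\top w_j\|_\infty^2\le4L\Phi_1$. By Cauchy–Schwarz, $\mathbb EV\le2n\sqrt{L\Phi_1D}$. Markov's inequality now gives $\mathbb P(V\ge n\Phi_1/4)\le8\sqrt{LD/\Phi_1}$. ∎

The same bound applies to the G-UDC and the G-USC. It also applies to the residual condition for Orthogonal Matching Pursuit, which is equivalent to the UDC [15].

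## 4. Quadratic Recovery Conditions

### 4.1. A sufficient condition

The T-UDC concerns only combinations of outside atoms that lie in $\mathcal S_0$. We may therefore measure them by a quadratic form that is negative on $\mathcal S_0^\perp$.

**Theorem 4.1 (Quadratic Universal Subspace Condition (Q-USC)).** *Let $H$ be symmetric, with $b^\top Hb\ge\|b\|_{\mathcal K_0}^2$ for all $b\in\mathcal S_0$. The T-UDC holds if*

$$|a^\top Ha'|<1\quad\text{for all }a,a'\in\mathcal A_-,\text{ including }a=a'.\tag{4.1}$$

*Proof.* If $c\ne0$ and $A_-c\in\mathcal S_0$, then $\|A_-c\|_{\mathcal K_0}^2\le c^\top A_-^\top HA_-c<\|c\|_1^2$. ∎

The choice $H=P/r_0^2$ gives exactly the G-USC. Subtracting the multiple of $Q$ that makes $H$ traceless gives instead

$$\max_{a,a'\in\mathcal A_-}\Big|\langle Pa,Pa'\rangle-\frac{d_0}D\langle a,a'\rangle\Big|<\Big(1-\frac{d_0}D\Big)r_0^2.\tag{4.2}$$

Geometrically, the G-USC requires the outside atoms to have short projections onto $\mathcal S_0$. Condition (4.2) allows longer projections, provided that projecting scales all inner products by nearly the same factor.

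### 4.2. The threshold of the quadratic condition

Let $\lambda$ be the average of two designs attaining $\Phi_2$ and $\Phi_\infty$. Then $\Sigma_\lambda$ dominates half of each of their matrices $\Sigma$. So $M=M_\lambda$ satisfies $\|M\|_F\le2\Phi_2$ and $\|M\|\le2\Phi_\infty$. Put

$$H=M-\frac{\operatorname{tr}M}{D-d_0}\,Q.\tag{4.3}$$

By Lemma 2.1(i), this matrix is admissible in Theorem 4.1. Since $D-d_0\ge d_0$,

$$\operatorname{tr}H=0,\qquad\|H\|_F\le3\Phi_2,\qquad\|H\|\le2\Phi_\infty.\tag{4.4}$$

Testing (4.1) with this $H$ takes two convex programs and $n^2$ inner products. It does not require computing the inradius.

**Theorem 4.2.** *If $D\ge C(\Phi_2\sqrt{\log n}+\Phi_\infty\log n)$, then the matrix (4.3) satisfies (4.1) with probability at least $1-1/n$.*

*Proof.* Let $\theta=g/\|g\|_2$ be uniform on the sphere. By (2.2), (2.3) and (4.4), we have $|\theta^\top H\theta|<1$ except with probability $2n^{-6}$.

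Up to sign, there are at most $n^2$ nonzero vectors $a\pm a'$ with $a,a'\in\mathcal A_-$, and the direction of each is uniform. With probability at least $1-1/n$, the bound holds for all these directions. Polarization then gives

$$|a^\top Ha'|<\tfrac14\big(\|a+a'\|_2^2+\|a-a'\|_2^2\big)=1.\qquad∎$$

The proof uses only that the joint law of $\mathcal A_-$ is rotation invariant. It therefore also covers outside atoms drawn from a union of uniformly random subspaces.

## 5. Polynomial Recovery Conditions

### 5.1. An upper bound on the degree

Below the threshold of Theorem 4.2, we test groups of outside atoms in place of pairs. The proof uses the block decomposition familiar from restricted isometry arguments [3].

**Theorem 5.1.** *If $D\ge C\Phi_\infty\log n$, there is a polynomial certificate $f$ with $\mathbb Ef^2\le n^{-4}$ and*

$$\deg f\le C\log n+C(\Phi_2\log n/D)^2.$$

*In particular, the T-UDC holds with probability at least $1-n^{-4}$.*

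*Proof.* For a large constant $C_1$, put

$$t=\lceil C_1\Phi_2^2\log n/D^2\rceil,\qquad q=2\lceil3t\log n\rceil\le7t\log n.$$

By Lemma 2.1(iii), $t\log n\le\log n+C_1d_0(\Phi_\infty\log n/D)^2$. Choosing $C$ large in terms of $C_1$ thus makes $q/D$ as small as we wish. In particular, $2t\le n$.

For each set of $2t$ coordinates of $\mathbb R^n$, take a $1/4$-net of the unit sphere on those coordinates, with at most $9^{2t}$ points. Let $\mathcal N$ be the union of these nets, so that $|\mathcal N|\le(9n)^{2t}$. The standard net bound [17, Chapter 4] gives, for symmetric $B$ and $t$-sparse $y,y'$,

$$|y^\top By'|\le2\|y\|_2\|y'\|_2\max_{v\in\mathcal N}|v^\top Bv|.\tag{5.1}$$

With $H$ from (4.3), define

$$Z=\frac{G^\top QG}{D-d_0}-I,\qquad B=G^\top HG,\qquad f=\sum_{v\in\mathcal N}\Big[(4v^\top Zv)^q+\Big(\frac{32\,v^\top Bv}{tD}\Big)^q\Big].$$

The degree of $f$ is at most $2q$.

We first show that $f(G)<1$ implies that $G$ is not bad. Since $q$ is even, every term of $f$ is then less than one. By (5.1), all $t$-sparse unit vectors $y,y'$ satisfy

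$$|y^\top Zy'|<1/2,\qquad|y^\top By'|<tD/16.$$

In particular, $\|g_j\|_2^2\ge(D-d_0)/2\ge D/4$ for every $j$.

Let $x\ne0$ satisfy $QGx=0$. Split $x$ into blocks $x^{(0)},x^{(1)},\dots$ of $t$ entries each, in order of decreasing magnitude, and put $S=\sum_l\|x^{(l)}\|_2$. The ordering gives $\sum_{l\ge1}\|x^{(l)}\|_2\le\|x\|_1/\sqrt t$. Moreover,

$$0=\langle x^{(0)},(I+Z)x\rangle\ge\|x^{(0)}\|_2^2-\tfrac12\|x^{(0)}\|_2\,S.$$

So $\|x^{(0)}\|_2\le S/2$, and hence $S\le2\|x\|_1/\sqrt t$. Therefore

$$\|Gx\|_{\mathcal K_0}^2\le x^\top Bx<\frac{tD}{16}S^2\le\frac D4\|x\|_1^2\le\Big(\sum_j|x_j|\,\|g_j\|_2\Big)^2,$$

which rules out (1.1).

It remains to bound $\mathbb Ef^2$. For $v\in\mathcal N$, the vector $Gv$ is standard Gaussian. By (2.1) and (4.4),

$$\|4v^\top Zv\|_{L^{2q}}\le C'\Big(\sqrt{\frac qD}+\frac qD\Big),\qquad\Big\|\frac{32\,v^\top Bv}{tD}\Big\|_{L^{2q}}\le\frac{C'}D\Big(\Phi_2\sqrt{\frac{\log n}t}+\Phi_\infty\log n\Big).$$

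Both are at most $1/e$ when $C_1$, and then $C$, are large enough. Hence $\|f\|_{L^2}\le2(9n)^{2t}e^{-q}\le n^{-2}$. ∎

Given $H$, this certificate can be evaluated in time $n^{O(t)}$.

### 5.2. A matching lower bound

**Theorem 5.2.** *For every $\mathcal A_0$, every polynomial certificate has degree greater than*

$$\min\Big\{D,\ \Big(\frac{\Phi_2}{84LD}\Big)^2\Big\}.$$

When $D\ge\Phi_\infty$, Lemma 2.1(iii) shows that the minimum is the second term. Theorems 5.1 and 5.2 therefore give part 3 of Theorem 1.4.

We construct a distribution that is concentrated on bad matrices but looks Gaussian to polynomials of low degree. This strategy is known as quiet planting [1, 12], and [5] applies it by planting a sparse vector near the kernel. A null vector of $A_-$ does not violate the T-UDC. We instead force a sparse combination of outside atoms to equal a multiple of the expensive signal from Lemma 2.2. At the chosen scale, this is about as hard to detect as a null vector.

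*Proof.* Bad matrices exist, so no constant is a certificate. Suppose that $f\ge1$ on all bad matrices and that its degree $T\ge1$ is at most the stated minimum. We show that $\mathbb Ef^2>1/10$.

**Step 1: the planted distribution.** Put $k=\lceil6\sqrt{DT}\rceil$, so that $6\le k\le7\sqrt{DT}\le n$. Draw the following independently:

- a unit vector $x\in\mathbb R^n$ with a uniform support $J$ of size $k$ and uniform entries $\pm k^{-1/2}$ on $J$;
- the vector $z=D^{1/4}u$, with $u$ from Lemma 2.2;
- a standard Gaussian matrix $G^0$.

Set

$$\tilde G=G^0(I-xx^\top)+zx^\top.$$

Then $\tilde Gx=z\in\mathcal S_0$ and $\|z\|_2^2\le\sqrt{Dd_0}\le D$.

Restricted to the columns in $J$, the two summands of $\tilde G$ are orthogonal in the Frobenius inner product. By Cauchy–Schwarz and (2.3), except with probability $e^{-kD}$,

$$\Big(\sum_j|x_j|\,\|\tilde g_j\|_2\Big)^2\le\|\tilde G_J\|_F^2\le\|G^0_J\|_F^2+\|z\|_2^2\le6kD.$$

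Since $84LD\sqrt T\le\Phi_2$, we also have

$$6kD\le42D\sqrt{DT}\le\frac{\sqrt D\,\Phi_2}{2L}\le\|z\|_{\mathcal K_0}^2.$$

Thus $\tilde G$ is bad except with probability $\delta\le e^{-6D}$.

**Step 2: expectations of polynomials.** Let $F$ be a polynomial of degree at most $2T$. For fixed $x$, the function

$$y\mapsto\mathbb E\,F\big(G^0(I-xx^\top)+yx^\top\big)$$

is a polynomial of degree at most $2T$ on $\mathbb R^D$. For Gaussian $G$, the vector $Gx$ is independent of $G(I-xx^\top)$. So the Hermite coefficients of this polynomial are $\mathbb E[F(G)h_\gamma(Gx)]$.

Put $\eta_\gamma=\mathbb Eh_\gamma(z)$. Averaging over $z$ and $x$ gives

$$\mathbb EF(\tilde G)=\mathbb E[F(G)\Lambda(G)],\qquad\Lambda(G)=\mathbb E_x\sum_{|\gamma|\le2T}\eta_\gamma\,h_\gamma(Gx).\tag{5.2}$$

Let $x'$ be an independent copy of $x$, with support $J'$. Put $\rho=\langle x,x'\rangle$ and $W_l=\sum_{|\gamma|=l}\eta_\gamma^2$. The odd moments of $\rho$ vanish, so (2.4) yields

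$$\mathbb E\Lambda^2=1+\sum_{j=1}^TW_{2j}\,\mathbb E\rho^{2j}.\tag{5.3}$$

**Step 3: the weights $W_{2j}$.** Let $s>0$ with $s^2\le1/2$. Average (2.5) over independent copies $z,z'$ and drop the negative term in the exponent. Since $(1-s^2)^{-D/2}\le e^{Ds^2}$, Lemma 2.2 gives

$$\sum_lW_l\,s^l\le e^{Ds^2}\,\mathbb E\exp\Big(\frac{s\sqrt D}{1-s^2}\langle u,u'\rangle\Big)\le4e^{3Ds^2}.$$

Every $W_l$ is nonnegative. For $1\le j\le T\le D$, the choice $s^2=j/(3D)$ gives

$$W_{2j}\le4(3eD/j)^j.\tag{5.4}$$

**Step 4: the moments of $\rho$.** Given $\nu=|J\cap J'|$, the variable $k\rho$ is a sum of $\nu$ independent signs. Hence

$$\mathbb E[(k\rho)^{2j}\mid\nu]\le(2j-1)!!\,\nu^j\le j^j\nu^j.$$

Expand $\nu^j$ as a sum over $j$-tuples from $J$. A tuple with $r$ distinct entries lies in $J'$ with probability at most $(k/n)^r$. Each successive entry either repeats an earlier one, in fewer than $j$ ways, or is new, in at most $k$ ways. Therefore $\mathbb E\nu^j\le(j+k^2/n)^j$, and

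$$\mathbb E\rho^{2j}\le j^j\Big(\frac j{k^2}+\frac1n\Big)^j\le\Big(\frac j{18D}\Big)^j.\tag{5.5}$$

The last step uses $k^2\ge36DT$ and $n\ge36D$.

**Step 5: conclusion.** By (5.3)–(5.5),

$$\mathbb E\Lambda^2\le1+4\sum_{j\ge1}(e/6)^j\le5.$$

Put $\sigma^2=\mathbb Ef(G)^2$. Apply (5.2) and Cauchy–Schwarz to $f$ and to $f^2$, using (2.6) for the latter. This gives

$$\mathbb Ef(\tilde G)\le\sqrt5\,\sigma,\qquad\mathbb Ef(\tilde G)^2\le\sqrt5\cdot3^T\sigma^2.$$

By Step 1, $f(\tilde G)\ge1$ outside an event of probability $\delta$. Since $3^T\delta\le3e^{-6}$,

$$\sqrt5\,\sigma\ge\mathbb Ef(\tilde G)\ge1-\delta-\big(\delta\,\mathbb Ef(\tilde G)^2\big)^{1/2}\ge0.99-0.13\,\sigma.$$

Hence $\sigma>0.4$, and $f$ is not a certificate. ∎

## 6. Efficiently Checkable Recovery Conditions

Theorem 5.2 bounds the degree of certificates. To cover every efficient algorithm, we use the bipartite planted clique conjecture of Brennan and Bresler [2, Conjecture 2.3], in the following weak form.

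**Hypothesis 6.1.** Consider any sequence of parameters in which $m,n\to\infty$ are bounded by polynomials in each other, $\kappa=o(\sqrt m)$, and $K=o(\sqrt n)$. No randomized polynomial-time algorithm, given these parameters, distinguishes the following two laws with error probabilities tending to zero:

- a uniform matrix in $\{\pm1\}^{m\times n}$;
- the same matrix with a uniformly chosen $\kappa\times K$ submatrix set to $+1$.

We use the idealized real-arithmetic model customary for such reductions. Gaussian samples, eigenvectors and solutions of the convex design problem are treated as exact.

**Theorem 6.2.** *Assume Hypothesis 6.1 and fix $\varepsilon>0$. Let $D\to\infty$, with $\mathcal A_0$ and $n$ computable in time $D^{O(1)}$. Suppose that*

$$\Phi_2\ge D^{1+\varepsilon},\qquad D^{2+\varepsilon}\le n\le D^{O(1)}.$$

*Then no polynomial-time certifier accepts with probability tending to one.*

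*Proof.* We first select a subspace of $\mathcal S_0$ onto which all of $\mathcal A_0$ has short projections. Let $M$ attain $\Phi_2$, with eigenvalues $\mu_1\ge\dots\ge\mu_{d_0}$. Put $\ell=1+\log d_0$. Since $\sum_{i\le d_0}1/i\le\ell$, some $m$ satisfies $m\mu_m^2\ge\Phi_2^2/\ell$.

Let $E$ be the span of the first $m$ eigenvectors, with orthogonal projection $P_E$. By Lemma 2.1(ii), every $a\in\mathcal A_0$ satisfies

$$\|P_Ea\|_2^2\le\frac{a^\top M^3a}{\mu_m^3}\le\frac{(m\ell)^{3/2}}{\Phi_2}.$$

A uniform unit vector $w\in E$ satisfies $\mathbb P(|\langle a,w\rangle|>s\|P_Ea\|_2)\le2e^{-ms^2/2}$. Take $s^2=2\log(N_0D)/m$ and recall that $N_0\le D^{O(1)}$. With probability at least $1-2/D$,

$$\|A_0^\top w\|_\infty^2\le\sqrt m\;D^{-1-\varepsilon+o(1)}.\tag{6.1}$$

Next we give a criterion for a matrix to be bad. Suppose that a nonzero $w\in\mathcal S_0$ and a set $J$ of $3D$ indices satisfy

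$$\langle w,g_j\rangle\ge2\sqrt D\,\|A_0^\top w\|_\infty\quad(j\in J).\tag{6.2}$$

Suppose also that $\|g_j\|_2\le2\sqrt D$ for $j\in J$, and that $0\in\operatorname{conv}\{Qg_j:j\in J\}$. The convex coefficients $x$ then satisfy $Gx\in\mathcal S_0$ and

$$\|Gx\|_{\mathcal K_0}\ge\frac{\langle w,Gx\rangle}{\|A_0^\top w\|_\infty}\ge2\sqrt D\ge\sum_jx_j\|g_j\|_2,$$

so $G$ is bad.

In both cases below, each $\|g_j\|_2^2$ has law $\chi^2_D$, and $QG$ is Gaussian and independent of $J$. The norm bounds then hold with probability $1-o(1)$ by (2.3). By Wendel's theorem [8], the convex hull misses the origin with probability

$$\mathbb P\big(\operatorname{Bin}(3D-1,\tfrac12)<D-d_0\big)=o(1).$$

So only (6.2) needs to be checked. After passing to a subsequence, one of the following two cases always holds.

**Case 1: $m<D^{3\varepsilon/2}$.** Fix a unit vector $w\in E$ satisfying (6.1). Then $2\sqrt D\|A_0^\top w\|_\infty=o(1)$. With probability $1-o(1)$, at least $3D$ columns of a Gaussian $G$ have $\langle w,g_j\rangle\ge1$. Let $J$ consist of the first $3D$ of them, so that $J$ depends only on $PG$. Thus $G$ itself is bad with probability $1-o(1)$, and every certifier accepts with probability $o(1)$.

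**Case 2: $m\ge D^{3\varepsilon/2}$.** Put $\kappa=\lceil\sqrt m\,D^{-\varepsilon/2}\rceil\ge D^{\varepsilon/4}$ and $K=3D$. These parameters meet the requirements of Hypothesis 6.1. Given a sign matrix $(s_{ij})$, draw independently:

- a uniform isometry $O:\mathbb R^m\to E$;
- standard Gaussian scalars $\zeta_{ij}$;
- standard Gaussian vectors $g_j'$ in $E^\perp$.

Set

$$g_j=O\big(s_{ij}|\zeta_{ij}|\big)_{i\le m}+g'_j,$$

and run the certifier on the normalized columns. If the signs are uniform, then $G$ is exactly standard Gaussian.

Suppose instead that a submatrix $I\times J$ is planted. The vector $w=O\mathbf 1_I/\sqrt\kappa$ is uniform on the unit sphere of $E$, so (6.1) holds with probability $1-o(1)$. Gaussian concentration and a union bound show that, with probability at least $1-3De^{-c\kappa}$,

$$\langle w,g_j\rangle=\kappa^{-1/2}\sum_{i\in I}|\zeta_{ij}|\ge\sqrt\kappa/2\quad\text{for all }j\in J.$$

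On these events, $\langle w,g_j\rangle^2/\|A_0^\top w\|_\infty^2\ge D^{1+\varepsilon/2-o(1)}$, which gives (6.2). Hence $G$ is bad with probability $1-o(1)$.

A certifier that accepted the Gaussian model with probability tending to one would therefore distinguish the two laws, contradicting Hypothesis 6.1. ∎

## 7. Sparse Signal Recovery

Suppose that $A_0$ has linearly independent columns. As shown in [15, Section 5], the T-UDC is then the null space property relative to one support. The UDC is Tropp's exact recovery condition [16].

The verifiable condition of [10] implies the L-UDC. It requires a matrix $Y$ such that, in each column of $I-Y^\top A$, the $d_0$ largest magnitudes sum to less than $1/2$. Let $Y_0$ consist of the columns of $Y$ that correspond to $\mathcal A_0$. Then $\|(Y_0^\top A_0)^{-1}\|_{1\to1}<2$, and $\|Y_0^\top a\|_1<1/2$ for $a\in\mathcal A_-$. So the L-UDC holds with $\Pi=A_0(Y_0^\top A_0)^{-1}Y_0^\top$.

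Now assume that $\sigma_{\min}(A_0)\ge1/2$. This holds with high probability for random atoms when $d_0=o(D)$. The uniform design and Lemma 2.1(iii) give

$$d_0^{1+1/p}\le\Phi_p\le4d_0^{1+1/p}.$$

Substituting into Theorem 1.4 gives the following.

**Corollary 7.1.** *Let $A_0$ be as above, with $d_0=\lfloor D^\alpha\rfloor$ for a fixed $0<\alpha<1$, and let $36D\le n\le D^{O(1)}$. With probability $1-o(1)$, BP recovers every vector supported on $\mathcal A_0$. Moreover:*

1. *If $\alpha>1/2$, the exact recovery condition, all its preconditioned forms, and the condition of [10] fail with probability $1-o(1)$.*
2. *If $\alpha<2/3$, the Q-USC certifies recovery in polynomial time with probability $1-o(1)$.*
3. *If $\alpha>2/3$, then $T^*=D^{3\alpha-2+o(1)}$. If, in addition, Hypothesis 6.1 holds, the sequence is efficiently constructible, and $n\ge D^{2+\varepsilon}$, then no polynomial-time certifier accepts with probability tending to one.*

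For $\alpha>2/3$, Theorem 5.1 certifies recovery in time $\exp(D^{3\alpha-2+o(1)})$. Certifying the restricted isometry property by the method of [5] takes the larger time $\exp(D^{2\alpha-1+o(1)})$.

## 8. Conclusions and Future Work

The sufficient conditions of [15] can be improved by lowering the required ambient dimension from $\Phi_1$ to $\Phi_2$. A test on pairs of outside atoms achieves this improvement. Below $\Phi_2$, certificates need degree $(\Phi_2/D)^2$, although recovery continues to hold down to $\Phi_\infty$. These statements hold for every arrangement of the atoms in the subspace, up to powers of $\log n$ and $\log N_0$.

Two questions remain. The factors of $\log N_0$ become significant when $\mathcal A_0$ is exponentially large, and we have not determined the thresholds in that regime. Also, Theorem 5.2 needs only $n\ge36D$, while Theorem 6.2 needs $n\ge D^{2+\varepsilon}$. It would be useful to have a reduction that works for $n=O(D)$.

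## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

All minima over designs are attained, because the objectives tend to infinity as $\Sigma_\lambda$ becomes singular.

(i) We have $b=\Sigma_\lambda M_\lambda b=\sum_a\lambda_a\langle a,M_\lambda b\rangle a$. By Cauchy–Schwarz, the squared $\ell_1$ norm of these coefficients is at most $\sum_a\lambda_a\langle a,M_\lambda b\rangle^2=b^\top M_\lambda b$.

(ii) The derivative of $\operatorname{tr}\Sigma^{-p}$ in the feasible direction $aa^\top-\Sigma_\lambda$ is $p(\operatorname{tr}M^p-a^\top M^{p+1}a)$. It is nonnegative at a minimizer.

(iii) Since $\operatorname{tr}\Sigma_\lambda=1$, we have $\operatorname{tr}M_\lambda\ge d_0^2$. Hölder's inequality gives the first claim. The second follows from $\|M_\lambda\|_F\le\sqrt{d_0}\|M_\lambda\|$.

(iv) The maximum of $\|b\|_{\mathcal K_0}$ over unit vectors of $\mathcal S_0$ is $1/r_0$, so (i) gives the lower bound.

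For the upper bound we use the rounding of [14]. Let $M$ be as in (ii). Let $\xi\in\mathcal S_0$ have independent uniform signs as its coordinates in an orthonormal eigenbasis of $M$, and put $w=M^{(p+1)/2}\xi$. By (ii), Hoeffding's inequality and a union bound, the event

$$\|A_0^\top w\|_\infty^2\le2L\operatorname{tr}M^p\tag{A.1}$$

has probability at least $1-2N_0e^{-L}=1/2$. We always have $\|w\|_2^2=\operatorname{tr}M^{p+1}$ and $\|A_0^\top w\|_\infty\ge r_0\|w\|_2$. Together with the power mean inequality, this gives

$$\frac{2L}{r_0^2}\ge\frac{\operatorname{tr}M^{p+1}}{\operatorname{tr}M^p}\ge\Big(\frac{\operatorname{tr}M^p}{d_0}\Big)^{1/p}\ge d_0^{-1/p}\,\Phi_\infty.$$

Let $p\to\infty$. ∎

### A.2. Proof of Lemma 2.2

Take $p=2$ in the preceding construction, so that $\operatorname{tr}M^2=\Phi_2^2$ and $w=M^{3/2}\xi$. Condition $\xi$ on the event (A.1), and put $u=(M/\Phi_2)^{1/2}\xi$. Then

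$$\|u\|_2^2=\frac{\operatorname{tr}M}{\Phi_2}\le\sqrt{d_0},\qquad\|u\|_{\mathcal K_0}\ge\frac{\langle w,u\rangle}{\|A_0^\top w\|_\infty}\ge\frac{\Phi_2^{3/2}}{\sqrt{2L}\,\Phi_2}=\sqrt{\frac{\Phi_2}{2L}}.$$

If $\mu_i$ are the eigenvalues of $M$, then $\langle u,u'\rangle=\sum_i(\mu_i/\Phi_2)\xi_i\xi_i'$. Conditioning both copies increases the expectation of a nonnegative variable by a factor of at most four. Hence

$$\mathbb Ee^{\theta\langle u,u'\rangle}\le4\prod_i\cosh(\theta\mu_i/\Phi_2)\le4e^{\theta^2/2}.\qquad∎$$

## References

[1] A. S. Bandeira, D. Kunisky and A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, ITCS, 2020.

[2] M. Brennan and G. Bresler, *Reducibility and statistical-computational gaps from secret leakage*, COLT, 2020; arXiv:2005.08099.

[3] E. J. Candès, *The restricted isometry property and its implications for compressed sensing*, C. R. Math., 346 (2008).

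[4] A. d'Aspremont and L. El Ghaoui, *Testing the nullspace property using semidefinite programming*, Math. Program., 127 (2011).

[5] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, *The average-case time complexity of certifying the restricted isometry property*, IEEE Trans. Inform. Theory, 67 (2021).

[6] G. Elfving, *Optimum allocation in linear regression theory*, Ann. Math. Statist., 23 (1952).

[7] E. Elhamifar and R. Vidal, *Sparse subspace clustering: algorithm, theory, and applications*, IEEE Trans. Pattern Anal. Mach. Intell., 35 (2013).

[8] J. G. Wendel, *A problem in geometric probability*, Math. Scand., 11 (1962).

[9] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[10] A. Juditsky and A. Nemirovski, *On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization*, Math. Program., 127 (2011).

[11] J. Kiefer, *General equivalence theory for optimum designs (approximate theory)*, Ann. Statist., 2 (1974).

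[12] P. K. Kothari, S. S. Vempala, A. S. Wein and J. Xu, *Is planted coloring easier than planted clique?*, COLT, 2023; arXiv:2303.00252.

[13] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 28 (2000).

[14] A. Nemirovski, C. Roos and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999).

[15] D. P. Robinson, R. Vidal and C. You, *Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: theoretical analysis*, arXiv:1912.13091, 2019.

[16] J. A. Tropp, *Greed is good: algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory, 50 (2004).

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] T. Wang, Q. Berthet and Y. Plan, *Average-case hardness of RIP certification*, NIPS, 2016; arXiv:1605.09646.

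[19] C. You and R. Vidal, *Subspace-sparse representation*, arXiv:1507.01307, 2015.
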